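# Worst Case Complexity of Derivative-Free Optimization under Hidden Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth nonconvex function of $n$ variables when an evaluation returns the exact function value at a feasible point and $+\infty$ elsewhere. The feasible set is compact and unknown, except for a ball around the starting point. Algorithms may be randomized, are given the constants of the problem class, and are charged for evaluations only.

We prove that $\tilde{\mathcal O}(n^2\epsilon^{-2})$ evaluations suffice to approach a point whose first-order optimality residual is $\mathcal O(\epsilon)$. This holds for convex feasible sets and, for small $\epsilon$, for nonconvex sets satisfying a curvature bound and a constraint qualification. No algorithm can improve this bound by more than logarithmic factors, even on polytopes, provided $n$ is at least a large multiple of $\log^2(n/\epsilon)$.

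The answer changes if stationarity is measured by the linearized decrease over feasible steps of length at most one. For convex feasible sets, $\mathcal O(n\epsilon^{-2})+\tilde{\mathcal O}(n^3\epsilon^{-1})$ evaluations then suffice, so hiding the constraints affects only a term of lower order in $1/\epsilon$. Under the same condition on $n$ we prove a lower bound of order $n\epsilon^{-2}+n^2\epsilon^{-1}$, up to logarithms, which matches this when $\epsilon=\mathcal O(n^{-2})$.

**Keywords:** derivative-free optimization, hidden constraints, extreme barrier, worst case complexity, lower bounds

## 1 Introduction

Direct search is often chosen for simulations that break down at some inputs without explanation. The constraints describing where the simulation works are called hidden [13]. They are usually handled through the extreme barrier $f_\Omega$, which equals the objective $f$ on the feasible set $\Omega$ and $+\infty$ outside it. Mesh adaptive direct search [1] has an asymptotic convergence theory in this setting. This paper asks how many evaluations of $f_\Omega$ are needed.

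Without constraints, Vicente [18] proved that direct search with sufficient decrease brings the gradient norm below $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})$ evaluations. No choice of positive spanning set improves the factor $n^2$ in that analysis [4]. Random directions reduce it to $n$ [5], which is optimal in high dimension [17, 20]. The extension to linear constraints suggested in [18] is developed in [6], and convex sets are treated by model-based methods in [10]. These extensions need the constraints themselves or a projection onto the feasible set.

We measure stationarity at $x\in\Omega$ by the following quantity, familiar from trust-region methods [3]:
$$
\chi_\alpha(x)=\frac1\alpha\max\{-\nabla f(x)^\top w:\ x+w\in\Omega,\ \|w\|\le\alpha\}.
$$
The measure proposed in [18] is $\chi_1$. A radius $\alpha$ proportional to $\epsilon$ corresponds instead to the projected gradient, or to the residual in the first-order optimality conditions (see Section 2). Our problem class is the following.

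| | |
|---|---|
| Model: | Minimization of $f$ over an unknown compact set $\Omega$ containing a known ball; $\nabla f$ Lipschitz continuous |
| Oracle: | Exact value of $f_\Omega$ |
| $\epsilon$-solution: | $x\in\Omega$ with $\chi_\alpha(x)\le\epsilon$ |

For convex $\Omega$, linear optimization costs $\tilde{\mathcal O}(n^2)$ membership tests [14]. Using it in a conditional gradient method [12] gives a bound of $\tilde{\mathcal O}(n^2\epsilon^{-2})$. We go beyond this baseline in three ways.

1. The same bound holds, for small $\epsilon$, on nonconvex sets with one-sided bounded curvature that satisfy a constraint qualification. The number of constraints plays no role (Theorem 3.1).
2. For convex sets and the measure $\chi_1$, the bound improves to $\mathcal O(n\epsilon^{-2})+\tilde{\mathcal O}(n^3\epsilon^{-1})$ (Theorem 3.2).
3. If $n$ is at least a large multiple of $\log^2(n/\epsilon)$, then, up to logarithms, every randomized algorithm needs order $n^2\epsilon^{-2}$ evaluations when $\alpha$ is proportional to $\epsilon$, and order $n\epsilon^{-2}+n^2\epsilon^{-1}$ when $\alpha=1$. Linear constraints suffice for both bounds (Theorem 4.1).

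Thus $n^2\epsilon^{-2}$, which can be improved without constraints, is the true order under hidden constraints. Moreover, two standard measures of stationarity, identical in the unconstrained case, lead to complexities that differ by a factor of $n$ for small $\epsilon$.

Section 2 describes the algorithms and Section 3 bounds their cost. Section 4 proves the lower bounds, and Section 5 lists what remains open. Norms are Euclidean and $B(x,r)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants whose values may change. In the theorems, $\mathcal O(\cdot)$ hides only absolute constants. Elsewhere we display only the dependence on $n$ and $\epsilon$, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms.

## 2 Algorithmic framework

**Assumption 2.1** *The set $\Omega$ is closed and $B(x_0,r_0)\subset\Omega\subset B(x_0,R)$. The gradient of $f$ is $\nu$-Lipschitz on $\mathbb R^n$, $\|\nabla f\|\le G$ on $\Omega$, and $f(x_0)-\min_\Omega f\le\Delta$.*

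**Assumption 2.2** *There are $\kappa\ge0$, $\theta\in(0,1]$ and $t_0\in(0,R]$ with the following properties.*

*(i) At every boundary point $b$ of $\Omega$ there is a unit vector $u$, called a normal, such that $u^\top(p-b)\le\frac\kappa2\|p-b\|^2$ for all $p\in\Omega$.*

*(ii) For all $x\in\Omega$ and $t\in(0,t_0]$, the set $\Omega\cap B(x,t)$ contains a ball of radius $\theta t$.*

A convex set obeying Assumption 2.1 satisfies Assumption 2.2 with $\kappa=0$, $\theta=r_0/(2R)$ and $t_0=R$, as one sees by contracting $B(x_0,r_0)$ towards $x$. We use these values whenever $\Omega$ is convex.

Assumption 2.2 also holds for a compact set defined by finitely many inequalities with Lipschitz gradients, under the Mangasarian–Fromovitz condition. Taylor expansion of an active constraint gives (i), and compactness gives (ii). We suppose throughout that $\epsilon\le G$, since otherwise $x_0$ is a solution.

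To interpret $\chi_\alpha$ at small radii, let $\alpha\le\epsilon/\nu$ and $\chi_\alpha(x)\le\epsilon$. A minimizer $p$ of $\nabla f(x)^\top(p-x)+(2\epsilon/\alpha)\|p-x\|^2$ over $\Omega\cap B(x,\alpha)$ satisfies $\|p-x\|\le\alpha/\sqrt2$. Hence $-\nabla f(p)$ is within $4\epsilon$ of the Fréchet normal cone to $\Omega$ at $p$.

For convex $\Omega$, let $x^+$ be the projection of $x-\nabla f(x)/\nu$ onto $\Omega$. The projection inequality shows that $\chi_\alpha(x)\le\epsilon$, with $\alpha\le\epsilon/\nu$, implies $\nu\|x^+-x\|\le\epsilon$. Conversely, $\nu\|x^+-x\|\le\epsilon/2$ implies $\chi_\alpha(x^+)\le\epsilon$ for every $\alpha$.

Our first tool turns a failed evaluation into a cutting plane. It works relative to an *anchor*, a known ball $B(z,r)\subset\Omega$, and uses a working radius $D$ and a tolerance $s>0$ satisfying
$$
r\le D,\qquad s\le D/8,\qquad 64\kappa D^2\le\min(r,s).\tag{1}
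$$
The idea of differencing the height of the boundary at a random point is due to Lee, Sidford, and Vempala [14], who treat convex sets.

**Lemma 2.1** *Let Assumption 2.2(i) and (1) hold, and let $y\in B(z,D)\setminus\Omega$ and $\omega\in(0,1/2]$. With $\mathcal O\big(n\log\frac{nD}{\omega\min(r,s)}\big)$ evaluations one can compute a unit vector $a$ such that, with probability at least $1-\omega$,*
$$
a^\top(p-y)\le s\qquad\text{for all }p\in\Omega\cap B(z,D).
$$

**Proof.** The set $\Omega'=\Omega\cap B(z,D)$ also satisfies Assumption 2.2(i), and its diameter is at most $2D$. Put $e=(y-z)/\|y-z\|$ and $\sigma=r/(4D)$.

Let $\|w\|\le r/4$, and let $b=z+w+te$, with $t\ge0$, be a boundary point of $\Omega'$ with normal $u$. Taking $p=z+ru$ gives $t\,u^\top e\ge r-r/4-2\kappa D^2\ge r/2$, so $u^\top e\ge\sigma$. A later point $b+t'e$ of $\Omega'$ would force $\sigma\le\kappa t'/2\le\kappa D$, contrary to (1). The ray therefore meets $\Omega'$ in a segment $0\le t\le\tau(w)$, and $\tau(w)$ can be found by bisection.

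Write $b(w)$ for the endpoint, $u(w)$ for a normal there, and $g(w)=u(w)/(u(w)^\top e)$. Then $1\le\|g(w)\|\le1/\sigma$. For two offsets $w,w'$ and $\delta=\tau(w')-\tau(w)$, Assumption 2.2(i) gives
$$
\delta+g(w)^\top(w'-w)\le(\kappa/\sigma)(\|w'-w\|^2+\delta^2).
$$
Since $\kappa|\delta|/\sigma\le1/8$ and $\kappa\|w'-w\|\le1/64$, the function $\tau$ is $(2/\sigma)$-Lipschitz. Substituting this back, and putting $\beta=1/(D\sigma^3)$, we obtain
$$
\tau(w')\le\tau(w)-g(w)^\top(w'-w)+\beta\|w'-w\|^2.\tag{2}
$$

Draw $w$ uniformly from $[-\eta,\eta]^n$, where $\eta=\sigma s/(8\sqrt n)$. For $0<h\le\eta$ define
$$
F_i=\frac{\tau(w)-\tau(w+he_i)}h,\qquad F_i^-=\frac{\tau(w-he_i)-\tau(w)}h .
$$
By (2), $F_i^--\beta h\le g_i(w)\le F_i+\beta h$, and so $|F_i-g_i(w)|\le F_i-F_i^-+3\beta h$. The integral of $F_i-F_i^-$ over $w_i$ cancels except on two intervals of length $h$. Thus $\mathbb E(F_i-F_i^-)\le2h/(\sigma\eta)$.

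Take $h/D$, and the bisection accuracy divided by $D$, to be suitable fixed powers of $\omega\min(r,s)/(nD)$. By Markov's inequality, $n+1$ bisections then give a vector $\hat g$ with $\|\hat g-g(w)\|\le s/(16D)$, with probability at least $1-\omega$. In that event $a=\hat g/\|\hat g\|$ is within $s/(8D)$ of $u=u(w)$. Since $y$ lies beyond $b(0)$ in the direction $e$, we have $u^\top(b(0)-y)\le0$. Hence, for $p\in\Omega'$,
$$
a^\top(p-y)\le u^\top(p-b(w))+\|b(w)-b(0)\|+\frac s4\le2\kappa D^2+\frac{3\|w\|}\sigma+\frac s4\le s.\qquad\blacksquare
$$

The search step combines coordinate polling with the center-of-gravity method of Levin and Newman. We use Grünbaum's theorem [8]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Algorithm 2.1 (Search step)**

**Input.** An anchor $B(z,r)$, numbers $D,s$ satisfying (1), and a compact convex set $Y\subset B(z,D/2)$. If $Y$ has empty interior, report failure.

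**Repeat** $\lceil3n\log(D/s)\rceil$ times:

1. Evaluate $f_\Omega$ at the centroid $y$ of $Y$ and at the points $y\pm se_i$. If all are feasible, return $y$.
2. Otherwise apply Lemma 2.1 to an infeasible one, and replace $Y$ by $\{p\in Y:a^\top(p-y)\le0\}$.

If no point has been returned, report failure.

**Lemma 2.2** *Under Assumption 2.2(i), Algorithm 2.1 can be run with $\mathcal O\big(n^2\log^2\frac{nD}{\omega\min(r,s)}\big)$ evaluations so that the following holds. If some $p$ satisfies $B(p,s)\subset Y$ and $B(p,4s)\subset\Omega$, failure has probability at most $\omega$.*

**Proof.** Divide $\omega$ equally among the calls to Lemma 2.1, and suppose that all of them are correct. For $p'\in B(p,s)$, the point $p'+3sa$ lies in $\Omega\cap B(z,D)$. The infeasible poll point is within $s$ of $y$, so $a^\top(p'-y)\le s-3s+s<0$. Thus $B(p,s)$ survives every cut. Failure would leave a set of smaller volume than this ball, by Grünbaum's theorem. ■

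In direct search, an unsuccessful poll certifies approximate stationarity. The search step has the same property. Define
$$
Y(x,g)=\{y\in B(x,2\alpha):\ g^\top(y-x)\le-\alpha\epsilon/4\},\qquad s_1=\frac{\theta\alpha\epsilon}{32G}.
$$

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, and let $\alpha\le t_0$, $x\in\Omega$ and $\|g-\nabla f(x)\|\le\epsilon/5$. Apply Algorithm 2.1, as in Lemma 2.2, to a valid input with $Y=Y(x,g)$ and $s=s_1$. If $\chi_\alpha(x)>\epsilon$, it fails with probability at most $\omega$.*

**Proof.** Choose $p_0\in\Omega\cap B(x,\alpha)$ with $\nabla f(x)^\top(p_0-x)<-\alpha\epsilon$, and let $t=\alpha\epsilon/(8G)$. Every $y\in B(p_0,t)$ lies in $B(x,2\alpha)$ and satisfies
$$
g^\top(y-x)\le\Big(-1+\frac18+\frac25\Big)\alpha\epsilon<-\frac{\alpha\epsilon}4 .
$$
Thus $B(p_0,t)\subset Y(x,g)$. By Assumption 2.2(ii), $B(p_0,t)$ contains a feasible ball of radius $\theta t=4s_1$, and Lemma 2.2 applies. ■

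On a nonconvex set an anchor is useful only nearby, so our first method renews it after every move.

**Algorithm 2.2 (Sufficient decrease method)**

**Initialization.** Set $z_0=x_0$, $D=8\alpha$, $r=\min\{r_0,\theta\alpha/(8\sqrt n)\}$ and $s_2=\theta\alpha/4$.

**For** $k=0,1,2,\ldots$, with anchor $B(z_k,r)$:

1. **Gradient estimate.** Compute the forward difference gradient $g_k$ at $z_k$ with step $r$.
2. **Search step.** Apply Algorithm 2.1 to $Y(x_k,g_k)$ with $s=s_1$, and call the result $x_{k+1}$.
3. **Anchor update.** Apply Algorithm 2.1 to $B(x_{k+1},\alpha)$ with $s=s_2$, and call the result $z_{k+1}$.

If either call fails, stop and return $x_k$.

Our second method, for convex sets, searches far less often. It moves inside the convex hull $P$ of the feasible points found so far, as in simplicial decomposition [19]. It is kept away from the boundary of $P$ by the universal barrier of Nesterov and Nemirovskii [16],
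$$
U_P(x)=\log\operatorname{vol}(P-x)^\circ,\qquad (P-x)^\circ=\{v:\ v^\top(p-x)\le1\ \text{ for all }p\in P\}.
$$
If $h_P$ is the support function of $P$, then $n!\operatorname{vol}(P-x)^\circ=\int\exp(v^\top x-h_P(v))\,dv$. So $U_P$ is smooth and convex in the interior of $P$, and it tends to infinity at the boundary. Differentiating under the integral and integrating over the level sets of the exponent gives the classical identity
$$
\nabla U_P(x)=(n+1)\,\operatorname{centroid}\big((P-x)^\circ\big).\tag{3}
$$

**Algorithm 2.3 (Inner approximation method)**

**Initialization.** Set $P_0=B(x_0,r_0)$, $\mu=\alpha\epsilon/(4(n+1))$ and $\iota=\min\{\epsilon/20,\sqrt{\nu\mu}/2\}$.

**For** $k=0,1,2,\ldots$

1. **Gradient estimate.** Compute $g_k$ with $\|g_k-\nabla f(x_k)\|\le\iota$.
2. **Barrier step.** Let $d_k$ minimize $g_k^\top d+\nu\|d\|^2+\mu U_{P_k}(x_k+d)$, and set $x_{k+1}=x_k+d_k$. If $\nu\|d_k\|>\epsilon/20$, declare the iteration *long*, set $P_{k+1}=P_k$, and skip the search step.
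3. **Search step.** Declare the iteration *short*. Apply Algorithm 2.1 to $Y(x_{k+1},g_k+2\nu d_k)$, with anchor $B(x_0,r_0)$, $D=8R$ and $s=s_1$. If it fails, stop and return $x_{k+1}$. If it returns $y_k$, set $P_{k+1}=\operatorname{conv}(P_k\cup\{y_k\})$.

Step 1 costs $n+1$ evaluations. Indeed, $B(x_k+t(x_0-x_k),tr_0)$ is feasible for $t\in(0,1]$, and forward differences at its center have error at most $\nu t(R+r_0\sqrt n)$.

## 3 Worst case complexity

Fix a failure probability $\omega\in(0,1/2]$ and write
$$
\Lambda=\log\Big(n+\frac G\epsilon+\frac R{r_0}+\frac R\alpha+\frac\Delta{\alpha\epsilon}+\frac1\theta+\frac1\omega\Big).
$$
For each method we bound the number of calls to Algorithm 2.1 on every run, and divide $\omega$ among that many calls. Each call then costs $\mathcal O(n^2\Lambda^2)$ evaluations.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and suppose that*
$$
\alpha\le\min\{t_0,\ \epsilon/(48\nu)\},\qquad 2^{12}\kappa\alpha^2\le\min(r,s_1).\tag{4}
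$$
*Algorithm 2.2 uses $\mathcal O\big(n^2\Lambda^2(1+\Delta/(\alpha\epsilon))\big)$ evaluations and returns $x\in\Omega$ with $f(x)\le f(x_0)$. With probability at least $1-\omega$, it satisfies $\chi_\alpha(x)\le\epsilon$.*

**Proof.** Since $s_1\le s_2\le\alpha$, condition (4) implies (1) for both calls. We show by induction that $B(z_k,r)\subset\Omega$ and $\|z_k-x_k\|\le\alpha$. These properties place both search regions inside $B(z_k,D/2)$.

Step 3 ensures $\|z_{k+1}-x_{k+1}\|\le\alpha$, and the points $z_{k+1}$ and $z_{k+1}\pm s_2e_i$ are feasible. If $B(z_{k+1},r)$ were not contained in $\Omega$, it would contain a boundary point $b$, with a normal $u$. One of the poll points $p$ would then satisfy
$$
u^\top(p-b)\ge s_2/\sqrt n-r\ge r>\tfrac\kappa2\|p-b\|^2,
$$
contradicting Assumption 2.2(i). This completes the induction.

It follows that $\|g_k-\nabla f(x_k)\|\le\nu\alpha+\nu r\sqrt n/2\le2\nu\alpha\le\epsilon/5$. Each successful search step gives the sufficient decrease
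$$
f(x_{k+1})\le f(x_k)-\frac{\alpha\epsilon}4+6\nu\alpha^2\le f(x_k)-\frac{\alpha\epsilon}8,
$$
so there are at most $1+8\Delta/(\alpha\epsilon)$ iterations. By Assumption 2.2(ii), Lemma 2.2 applies to every anchor update. With probability at least $1-\omega$, the method therefore stops in Step 2 and, by Theorem 2.1, does so at a point with $\chi_\alpha(x_k)\le\epsilon$. ■

**Corollary 3.1** *Under Assumptions 2.1 and 2.2, let $\bar\nu=\nu+\kappa G/\theta$ and $\alpha=2^{-17}\epsilon/\bar\nu$. Suppose that $\epsilon$ is small enough that $\alpha\le t_0$ and $2^{12}\kappa\alpha^2\le r$. Then, with probability at least $1-\omega$, Algorithm 2.2 finds $x\in\Omega$ with $\chi_\alpha(x)\le\epsilon$ in*
$$
\mathcal O\big(n^2\Lambda^2(1+\bar\nu\Delta\epsilon^{-2})\big)
$$
*evaluations.*

For convex sets the smallness condition is just $\alpha\le R$. In general it holds when $\epsilon\sqrt n$ is below a threshold determined by the constants of the two assumptions.

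In Algorithm 2.2, each search is paid for by a decrease of order $\epsilon^2$. In Algorithm 2.3, a search lowers a merit function by order $\alpha\epsilon/n$ *without moving the iterate*, so the curvature of $f$ does not limit the gain. The reason is that a new feasible point is a cutting plane for the polar body, the duality underlying the equivalence of optimization and separation [7]. By (3), this cut reaches the centroid.

**Theorem 3.2** *Let Assumption 2.1 hold with $\Omega$ convex, let $\alpha\le R$, and put $\Delta'=\Delta+\alpha\epsilon\log(2R/r_0)$. Algorithm 2.3 uses*
$$
\mathcal O\Big(\frac{n\,\nu\Delta'}{\epsilon^2}+\frac{n^3\Lambda^2\Delta'}{\alpha\epsilon}\Big)
$$
*evaluations and, with probability at least $1-\omega$, returns $x\in\Omega$ with $\chi_\alpha(x)\le\epsilon$.*

**Proof.** By convexity, $x_k\in\operatorname{int}P_k\subset\Omega$ for all $k$. Let $\Phi_k=f(x_k)+\mu U_{P_k}(x_k)$. We have $(P_0-x_0)^\circ=B(0,1/r_0)$ and $(P_k-x_k)^\circ\supset B(0,1/(2R))$. Therefore
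$$
\Phi_0-\Phi_k\le\Delta+\mu n\log(2R/r_0)\le\Delta'.\tag{5}
$$

The optimality condition of the barrier step is
$$
\hat g_k:=g_k+2\nu d_k=-\mu\nabla U_{P_k}(x_{k+1}).\tag{6}
$$
Convexity of the barrier gives $\mu U_{P_k}(x_{k+1})-\mu U_{P_k}(x_k)\le-\hat g_k^\top d_k$. Also, $f(x_{k+1})-f(x_k)\le g_k^\top d_k+\iota\|d_k\|+\frac\nu2\|d_k\|^2$. Adding these inequalities,
$$
f(x_{k+1})+\mu U_{P_k}(x_{k+1})\le\Phi_k-\nu\|d_k\|^2+\frac{\iota^2}{2\nu}.\tag{7}
$$
The last term is at most $\min\{\epsilon^2/(800\nu),\mu/8\}$. A long iteration thus lowers $\Phi_k$ by at least $\epsilon^2/(800\nu)$.

Now consider a short iteration that finds $y_k$, and let $\bar v$ be the centroid of $(P_k-x_{k+1})^\circ$. By (3), (6) and the definition of the search region,
$$
\bar v^\top(y_k-x_{k+1})=\frac{-\hat g_k^\top(y_k-x_{k+1})}{\mu(n+1)}\ge1 .
$$
On the other hand,
$$
(P_{k+1}-x_{k+1})^\circ=(P_k-x_{k+1})^\circ\cap\{v:\ v^\top(y_k-x_{k+1})\le1\}.
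$$
Grünbaum's theorem gives $U_{P_{k+1}}(x_{k+1})\le U_{P_k}(x_{k+1})+\log(1-1/e)$. Together with (7), this yields $\Phi_{k+1}\le\Phi_k-\mu/4$.

By (5), there are at most $800\nu\Delta'/\epsilon^2$ long iterations, each costing $n+1$ evaluations. There are at most $1+16(n+1)\Delta'/(\alpha\epsilon)$ short ones, each costing $\mathcal O(n^2\Lambda^2)$.

Finally, at a short iteration $\|\hat g_k-\nabla f(x_{k+1})\|\le\iota+3\nu\|d_k\|\le\epsilon/5$. Theorem 2.1 gives the claim about the returned point. ■

Taking $\alpha=1$ (and enlarging $R$ to $1$ if necessary) gives the announced bound $\mathcal O(n\epsilon^{-2})+\tilde{\mathcal O}(n^3\epsilon^{-1})$ for the measure of [18].

## 4 Sharpness of the bounds

In this section an algorithm is any rule that chooses its evaluation points and its output as measurable functions of a random seed and of the values seen so far. Put
$$
T=\frac{\nu\Delta}{\epsilon^2},\qquad T_\alpha=\min\Big\{T,\frac\Delta{\alpha\epsilon}\Big\},\qquad\lambda=\log(nT),
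$$
and fix the remaining constants of Assumption 2.1 as
$$
G=\sqrt{\nu\Delta},\qquad r_0=\frac\epsilon{\nu\sqrt n},\qquad R=\frac{4\sqrt n\,\Delta}\epsilon .\tag{8}
$$

**Theorem 4.1** *There are absolute constants $c,C>0$ such that the following holds whenever $T_\alpha\ge C$ and $n\ge C\lambda^2$. Consider the problems satisfying Assumption 2.1, with the constants (8), in which $\Omega$ is a polytope with at most $nT$ facets. Suppose that on each of them an algorithm makes at most $Q$ evaluations and, with probability at least $1/2$, outputs a point within $\epsilon/\nu$ of some $x\in\Omega$ with $\chi_\alpha(x)\le\epsilon$. Then*
$$
Q\ge c\Big(\frac{nT}\lambda+\frac{n^2T_\alpha}{\lambda^2}\Big).
$$

The allowance $\epsilon/\nu$ makes the theorem apply to the projected gradient too, by the discussion in Section 2.

The proof builds an objective that discloses information only in certain corners of a polytope. We show that many corners must be visited and that each takes about $n^2$ evaluations to find. Chains of hidden directions are standard in nonconvex lower bounds [2], but they use a new dimension at every stage. Here the number of stages can greatly exceed $n$, so we reuse the variables in the manner of a binary counter.

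### 4.1 The objective

Fix $J\ge2$. A *node* $v$ is a binary word of length at most $J$. Its *height* is $j=J-|v|$, and nodes of height zero are *leaves*. Split the variables into blocks, $z=(y_0,\ldots,y_J)$. Give each node a *key* $\xi_v$, a vector of norm at most one in the space of $y_j$, and define its *score* by
$$
s_v=\xi_v^\top\pi(y_j/L_j),\qquad \pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad L_j=2^{2j/3}.
$$

Fix monotone $C^2$ functions $a,b:\mathbb R\to[0,1]$ such that $a=1$ on $(-\infty,0.2]$ and $b=1$ on $[0.6,\infty)$, while $a$ vanishes exactly on $[0.4,\infty)$ and $b$ vanishes exactly on $(-\infty,0.4]$. Let
$$
p(s)=\max(s-0.1,0)^3,\qquad q(s)=(1+s)/2,\qquad \ell_j=\min\{j,\lceil j/4\rceil+3\}.
$$
Set $V_0=1$ and $V_j=2V_{j-1}+2L_j$, so that $V_j\le9\cdot2^j$.

For a leaf $t$, put $\Psi_t=q(s_t)$. For a node $v$ of height $j\ge1$, put
$$
E_v=\prod_{i=0}^{\ell_j-1}b(s_{v01^i}),
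$$
$$
\Psi_v=a(s_v)\big[\Psi_{v0}+L_jE_vq(s_v)\big]+(1-a(s_v))(V_{j-1}+L_j)+b(s_v)\Psi_{v1}+L_jp(s_v).
$$
Here $v01^i$ is $v$ followed by a zero and $i$ ones. With $\Psi$ the function attached to the empty word and $\mu_0=10^{-4}$, define
$$
H(z)=-\Psi+\mu_0\sum_{j=0}^JL_j\Big(\sqrt{1+\|y_j/L_j\|^2}-1\Big).
$$
Call $z$ *final* if $s_v>0.6$ for every node $v$ containing no zero.

**Lemma 4.1** *There is an absolute constant $C_1$ such that $\|\nabla^2H\|\le C_1$, $\|\nabla H\|\le C_12^{J/3}$ and $H(0)-\inf H\le C_12^J$.*

*Let $K=K_0\times\cdots\times K_J$ be convex and contain $0$. Suppose that each node $v$, of height $j$, has a vector $y_v^*$ with*
$$
L_jy_v^*\in K_j,\qquad\xi_v^\top y_v^*=2,\qquad\|y_v^*\|\le2.1.\tag{9}
$$
*Then at every $z\in K$ that is not final there is a step $w$ with $z+w\in K$, $\|w\|\le1$ and $\nabla H(z)^\top w\le-10^{-5}$. The step moves a single block towards a point of norm at most $3L_J$.*

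**Proof.** By induction on the height, $0\le\Psi_v\le V_j$ and $\Psi_v$ is nondecreasing in every score. For $j\ge1$,
$$
\partial\Psi_v/\partial s_v\ge L_j\big(a(s_v)E_v/2+p'(s_v)\big).\tag{10}
$$
The bounds on $\Psi$ give the bound on $H(0)-\inf H$.

Define weights by $W_\emptyset=1$, $W_{v0}=W_va(s_v)$ and $W_{v1}=W_vb(s_v)$. Since $ab=0$, at most one weight of each height is nonzero. Expanding the recursion gives $\Psi=\sum_vW_vA_v$, where $A_t=q(s_t)$ for a leaf and otherwise
$$
A_v=L_ja(s_v)E_vq(s_v)+(1-a(s_v))(V_{j-1}+L_j)+L_jp(s_v).
$$
Every product in this expansion that involves a score $s_v$ contains the factor $W_v$. By monotonicity, $\partial\Psi/\partial s_v\ge W_v\,\partial\Psi_v/\partial s_v$.

Where $W_v$ vanishes, so do its first two derivatives. Hence only one node of each height contributes to $\nabla\Psi$ and $\nabla^2\Psi$. Apart from its constant coefficient, each product consists of factors in $[0,1]$ depending on distinct blocks. The factor in block $i$ has gradient $\mathcal O(L_i^{-1})$ and Hessian $\mathcal O(L_i^{-2})$. Since the $L_i$ grow geometrically,
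$$
\|\nabla^2\Psi\|\le C+C\sum_{j\ge1}\Big(\frac{V_j}{L_j^2}+\frac{L_j}{L_{j-\ell_j}^2}\Big)\le C\sum_{j\ge0}2^{-j/3}.
$$
The same estimate without the squares gives $\|\nabla\Psi\|\le C2^{J/3}$. The remaining term of $H$ satisfies both bounds as well.

Now let $z$ be nonfinal. We find a node $v$ with
$$
W_v=1,\qquad s_v\le0.6,\qquad\partial\Psi/\partial s_v\ge0.03L_j .
$$
Walk down from the empty word, appending $0$ when the score is below $0.2$ and $1$ when it exceeds $0.6$. If the walk meets a nonleaf with score in $[0.2,0.6]$, take that node and use (10). If it reaches a leaf with score at most $0.6$, take that leaf. Otherwise the walk has appended a zero. The last node at which it did so has $a(s_v)=E_v=1$, and (10) applies again.

For this node write $y=y_j/L_j$, $\rho=\sqrt{1+\|y\|^2}$, $s=s_v$ and $\pi=\pi(y)$. Then
$$
\nabla_{y_j}H=-\beta\,\frac{\xi_v-s\pi}\rho+\mu_0\pi\quad\text{for some }\beta\ge0.03,\qquad(\xi_v-s\pi)^\top y=\frac s\rho .
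$$

If $s<-0.6$, take $d=-y$. Then $\|y\|\ge0.75$ and $\nabla_{y_j}H^\top d\le-0.6\mu_0\|d\|$.

If $|s|\le0.6$, take $d=y_v^*/\rho-y$. Since $2-s\pi^\top y_v^*-s\ge0.14$,
$$
\nabla_{y_j}H^\top d\le-\frac{0.0042}{\rho^2}+\mu_0\frac{2.1-\|y\|^2}\rho .
$$
For $\|y\|\ge2$ this is at most $-0.38\mu_0\rho$, and $\|d\|\le2\rho$. For $\|y\|<2$ it is at most $-6\mu_0$, and $\|d\|\le4.1$.

In all cases $L_j(y+d)\in K_j$. Since $L_j\ge1$, the step $w=d/\max(1,\|d\|)$ in block $j$ is feasible and has the stated properties. ■

### 4.2 The cost of finding many corners

The next lemma builds on the posterior mean method of Zhang, Zhang, Qi, and Lin [21], who analyze a single maximum of random linear functions. We need the costs of many such problems to add up, even though they share the same variables.

**Lemma 4.2** *Let $u_1,\ldots,u_N$ be independent standard Gaussian vectors in $\mathbb R^d$, divided into groups of size $k$, and let $Z_t$ be the sum of group $t$. A deterministic procedure asks $Q$ adaptive questions. Question $l$ consists of $x_l\in\mathbb R^d$ and offsets $o_{li}\in[-\infty,\infty)$, not all $-\infty$. The answer is the least index $I_l$ maximizing $o_{li}+u_i^\top x_l$, together with $u_{I_l}^\top x_l$.*

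*Say that group $t$ is opened if $Z_t^\top x_l<-\sqrt{kd}\,\|x_l\|/160$ for some $l$. The expected number of opened groups is at most*
$$
\frac{CQ\log(2N)}{kd}+QNe^{-cd}.
$$

**Proof.** Write $u=(u_1,\ldots,u_N)$, and let $\mathcal F_l$ be generated by the first $l$ answers. Fix an index sequence $\sigma=(\sigma_1,\ldots,\sigma_l)$. Consider the auxiliary run in which question $h$ receives the answer $(\sigma_h,u_{\sigma_h}^\top x_h)$, whether or not $\sigma_h$ is a maximizer.

This run makes $l$ adaptive linear measurements of $u$, each involving one $u_i$. Let $\Pi_\sigma$ be the orthogonal projection onto their span. Given its answers, the $u_i$ are independent standard Gaussians on affine subspaces, and $u$ has mean $\Pi_\sigma u$. Successive orthogonalization shows that $\|\Pi_\sigma u\|^2$ is dominated by a sum of $l$ squared independent standard normals.

Let $\mathcal A_\sigma$ be the event that the true indices are $\sigma$, and let $p_\sigma$ be its probability given the auxiliary answers. Given those answers, $\mathcal A_\sigma$ imposes linear inequalities on each $u_i$ separately. On $\mathcal A_\sigma$ the two runs coincide. Consequently, given $\mathcal F_l$, the $u_i$ are independent, and $u$ is a standard Gaussian on an affine subspace conditioned on a convex set.

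Let $\bar u=\mathbb E[u\mid\mathcal F_Q]$. Conditioning a standard Gaussian on an event of probability $p$ moves its mean by at most $\sqrt{2\log(1/p)}$. So on $\mathcal A_\sigma$ we have $\|\bar u\|^2\le\|\Pi_\sigma u\|^2+2\log(1/p_\sigma)$. Summing over sequences of length $Q$,
$$
\mathbb E\,e^{\|\bar u\|^2/4}\le\sum_\sigma\mathbb E\big[\mathbf 1_{\mathcal A_\sigma}p_\sigma^{-1}e^{\|\Pi_\sigma u\|^2/4}\big]\le\sum_\sigma\mathbb E\,e^{\|\Pi_\sigma u\|^2/4}\le N^Q2^{Q/2}.
$$
Jensen's inequality gives $\mathbb E\|\bar u\|^2\le4Q\log(2N)$.

For $i\ne i'$, conditional independence gives $\mathbb E[\bar u_i^\top\bar u_{i'}]=\mathbb E[u_i^\top u_{i'}]=0$. The martingales $M_t(l)=\mathbb E[Z_t\mid\mathcal F_l]$ therefore satisfy $\sum_t\mathbb E\|M_t(Q)\|^2=\mathbb E\|\bar u\|^2$. By Doob's inequality, the expected number of groups with $\max_l\|M_t(l)\|>\sqrt{kd}/320$ is at most $CQ\log(2N)/(kd)$.

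For the other groups we use Hargé's inequality [9]: if $X$ is a standard Gaussian vector $X_0$ conditioned on a convex set, then $\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(X_0)$ for every convex $\varphi$. Given $\mathcal F_{l-1}$, the variable $Z_t^\top x_l$ is therefore sub-Gaussian about its mean, with variance parameter $k\|x_l\|^2$. If $\|M_t(l-1)\|\le\sqrt{kd}/320$, question $l$ opens group $t$ with conditional probability at most $e^{-cd}$. Summing over $l$ and $t$ finishes the proof. ■

### 4.3 Proof of Theorem 4.1

We use two families of problems, one for each term of the bound. For a large absolute constant $C_2$, set
$$
\delta=C_2\max\{\epsilon/\nu,\sqrt{\alpha\epsilon/\nu}\}\ \text{ in the first family},\qquad\delta=C_2\epsilon/\nu\ \text{ in the second}.
$$
Let $J$ be the largest integer with $2^J\le\Delta/(\nu\delta^2)$. Then $J\ge2$, and $2^J$ is of order $T_\alpha$ in the first family and of order $T$ in the second.

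Write $y_0=(y',y'')\in\mathbb R^d\times\mathbb R^d$ with $d=\lfloor n/4\rfloor$. Distribute the other coordinates so that each remaining block has dimension at least $m=\lfloor n/(2J)\rfloor$. Since $n\ge C\lambda^2$, both $d$ and $m$ exceed any required constant multiple of $\lambda$.

Give the nonleaves independent keys, uniform on their unit spheres, and put $y_v^*=2\xi_v$ for them. In both families impose the box constraint $\|z\|_\infty\le3L_J+\alpha/\delta$. Assign to each leaf $t$ a group of independent standard Gaussian vectors $u_{t,1},\ldots,u_{t,k}\in\mathbb R^d$, with sum $Z_t$.

**First family.** Let $k=\lfloor d/(C_3\lambda)\rfloor$, with $C_3$ large, and $\gamma=\sqrt{d/k}$. Fix unit vectors $\zeta_t\in\mathbb R^d$ with pairwise inner products at most $1/100$; a random choice shows that they exist. Set $\xi_t=(\zeta_t,0)$, and let $K$ be the part of the box satisfying
$$
\zeta_t^\top y'+\frac8\gamma\,u_{t,i}^\top y''\le\frac1{20}\qquad\text{for all }t,i.\tag{11}
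$$

Put $e_t=-Z_t/\|Z_t\|$. Given $Z_t$, each of the variables $(u_{t,i}-Z_t/k)^\top e_t$ and $u_{t',i}^\top e_t$, for $t'\ne t$, is a centered Gaussian of variance at most one. Gaussian tail bounds and concentration of the norm show that, with probability at least $0.9$,
$$
u_{t,i}^\top e_t\le-\gamma/2,\qquad u_{t',i}^\top e_t\le\gamma/200\quad(t'\ne t),\qquad\|u_{t,i}\|\le2\sqrt d
$$
for all indices. Call this the good event. On it, $y_t^*=(2\zeta_t,e_t/2)$ satisfies (9), and $K\supset B(0,1/(340\sqrt n))$.

**Second family.** Let $k=1$, let $K$ be the box, and set $\xi_t=(0,-0.98\,u_{t,1}/\sqrt d)$. The good event is now that $\|u_{t,1}\|/\sqrt d\in[0.98,1.02]$ for all $t$. It has probability at least $0.9$. On it, $\|\xi_t\|\le1$ and $y_t^*=2\xi_t/\|\xi_t\|^2$ satisfies (9).

**Scaling.** Define $f(x)=(\nu\delta^2/C_1)H(x/\delta)$, $\Omega=\delta K$ and $x_0=0$. On the good event, Lemma 4.1 shows that Assumption 2.1 holds with the constants (8). The number of facets is at most $2^Jk+2n\le nT$.

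If $x\in\Omega$ and $x/\delta$ is not final, then
$$
\chi_\alpha(x)\ge10^{-5}(\nu\delta/C_1)\min\{1,\delta/\alpha\}.
$$
In the second family the minimum can be dropped, because the step of Lemma 4.1, rescaled to length $\alpha/\delta$, stays in the box. In both families, therefore, $\chi_\alpha(x)>\epsilon$ if $C_2$ is large.

From now on we work in the variables $z=x/\delta$. Say that a point *shows* $v$ if $s_v>0.1$. The scores are $1$-Lipschitz and $\epsilon/(\nu\delta)\le1/C_2$. So, on the good event, a correct output shows every node containing no zero.

A *feasible* point that shows a leaf $t$ opens group $t$, with $y''$ as the vector of the question. In the second family this is immediate. In the first, put $\rho=\sqrt{1+\|y_0\|^2}$. Then $\zeta_t^\top y'>\rho/10$, and (11) gives $u_{t,i}^\top y''<-\gamma\rho/160$. Summing over $i$ proves the claim.

Suppose now, for a contradiction, that $Q\le c\,2^Jkd/\lambda$ with $c$ small. We may assume that the algorithm makes exactly $Q$ evaluations on every draw, good or not.

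**Keys cannot be guessed.** Say that a point *reveals* a nonleaf $v$ if it is feasible and $E_v>0$ there. At a point that neither shows nor reveals $v$, the oracle's answer is unchanged if $s_v$ is replaced by the constant $-1$.

The run on this modified problem is independent of $\xi_v$. By the spherical cap bound, one of its $Q+1$ points, including the output, shows $v$ with probability at most $(Q+1)e^{-m/200}$. The true run produces the same points up to and including the first one that shows or reveals $v$. By a union bound, with probability at least $0.9$, every nonleaf that is shown was revealed by an earlier evaluation.

**Many groups must be opened.** Assume this last event. An evaluation revealing $v$ is feasible and shows each $v01^i$ with $i<\ell_j$. By induction, if a node $v$ of height $j\ge1$ is shown, then at least $N_j$ groups whose leaves begin with $v0$ have been opened, where
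$$
N_0=1,\qquad N_j=N_{j-1}+\cdots+N_{j-\ell_j}.
$$
The sets of leaves counted for different $i$ are disjoint: they begin with $v01^i0$, or consist of $v01^i$ itself when that node is a leaf.

Let $S_j=N_0+\cdots+N_j$ and $S_{-1}=0$. Then $S_j=2S_{j-1}-S_{j-1-\ell_j}$, so $S_j\le2^j$ and
$$
2^{-J}S_J\ge1-\sum_{j\ge1}2^{-4-\lceil j/4\rceil}=\frac34 .
$$
An output showing all nonleaves that contain no zero thus requires at least $S_J-1\ge2^{J-1}$ opened groups.

**Few groups can be opened.** Condition on the seed and on the keys of the nonleaves. Each evaluation can then be answered using one question of Lemma 4.2, with vector $y''$. In the first family $H$ is now known, and the offsets $\gamma\zeta_t^\top y'/8$ determine whether (11) holds. In the second, the value involves at most one leaf, the one with $W_t>0$, which we select by giving all the others offset $-\infty$.

By Lemma 4.2 and Markov's inequality, the probability of opening $2^{J-1}$ groups is at most $0.1$ when $c$ is small.

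The good event and a correct output therefore occur together with probability at most $0.2$. The hypothesis on the algorithm makes this probability at least $0.45$, a contradiction. Hence $Q>c\,2^Jkd/\lambda$. The first family gives $Q\ge cn^2T_\alpha/\lambda^2$ and the second gives $Q\ge cnT/\lambda$. ■

For the constants (8), $\omega=1/2$ and the radii below, $\Lambda=\mathcal O(\lambda)$. Combining Theorem 4.1 with Section 3 gives the following.

**Corollary 4.1** *Let $T\ge C$ and $n\ge C\lambda^2$. Consider the problems with convex $\Omega$ satisfying Assumption 2.1 with the constants (8). Let $Q_\alpha$ be the least number of evaluations that suffices to find, on each of them and with probability at least $1/2$, a point $x\in\Omega$ with $\chi_\alpha(x)\le\epsilon$.*

*(i) For $\alpha=2^{-17}\epsilon/\nu$,*
$$
c\,\frac{n^2\nu\Delta}{\lambda^2\epsilon^2}\le Q_\alpha\le C\,\frac{\lambda^2n^2\nu\Delta}{\epsilon^2}.
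$$

*(ii) For $\alpha=1$ and $\epsilon\le\min\{\nu/n^2,\Delta/C\}$,*
$$
c\,\frac{n\,\nu\Delta}{\lambda\,\epsilon^2}\le Q_1\le C\,\frac{\lambda^3n\,\nu\Delta}{\epsilon^2}.
$$

The closest earlier lower bounds are those of Kerger [11] and of Zhang, Zhang, Qi, and Lin [21]. They show that a single nonsmooth convex problem requires nearly $n^2$ exact values. Theorem 4.1 shows that hidden linear constraints can impose this cost on the order of $\epsilon^{-2}$ times in the same $n$ variables. Li and Pan [15] chain convex subproblems for weakly convex objectives with a first-order oracle, using new variables for each subproblem. Xia and Yuan [20] prove the unconstrained bound of order $nT$, without a logarithmic loss, when $n$ is at least of order $T\log T$. Part (ii) lies in the opposite range, where $T$ is much larger than $n$.

## 5 Final remarks

For the measure $\chi_1$ and $\epsilon>\nu/n^2$, our bounds do not match in general. The coefficient of $\epsilon^{-1}$ lies between $n^2$ and $n^3$, up to logarithms, and we have not determined it. The lower bounds also leave out dimensions below a multiple of $\log^2(nT)$.

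The upper bounds concern evaluations. Our methods need the constants of the assumptions, exact function values, and centroids and volumes of convex bodies, whose computation we have not counted. They use finite differences, so they do not rely on comparisons alone. Randomness enters only in Lemma 2.1, and a deterministic version of that lemma at the same cost would make both methods deterministic.

Finally, the merit function in Theorem 3.2 does not depend on how the search step finds its point. Given gradients and an oracle for linear optimization over $\Omega\cap B(x,1)$, the same proof achieves $\chi_1\le\epsilon$ with $\mathcal O(\epsilon^{-2}+n\epsilon^{-1})$ gradients and $\tilde{\mathcal O}(n\epsilon^{-1})$ linear optimizations. The usual nonconvex conditional gradient analysis [12] gives $\mathcal O(\epsilon^{-2})$ of each.
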